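\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\prt}[1]{\left(#1\right)}
\newcommand{\brk}[1]{\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inProd}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
A one-inequality convergence proof for random coordinate descent
in open multi-agent systems with complete topology
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Monnoyer de Galland, Vizuete,
Hendrickx, Frasca and Panteley on the expected error of Random
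Coordinate Descent (RCD) for resource allocation among agents that can
be replaced. Earlier analyses use one argument to show that updates
reduce the error and another to show that the minimizer stays bounded.
We obtain both facts from a single elementary inequality, which compares
the updates of two arbitrary points. The proof needs no Laplacian
matrix, no co-coercivity inequality and no estimate of function values,
and it yields the theorem with its original constants. We also show how
the same computation sharpens these constants.
\end{abstract}

\section{Introduction}

Suppose that $n\geq2$ agents with local costs $f_i:\R\to\R$ have to share
a budget $b\in\R$ as cheaply as possible:
\begin{align}
    \label{eq:problem}
    \min_{x\in\R^n}\ \ &f(x)=\sum_{i=1}^n f_i(x_i)
    &\text{subject to}& &\sum_{i=1}^n x_i=b.
\end{align}
In the Random Coordinate Descent (RCD) algorithm of
Necoara~\cite{necoara}, two random agents meet, and the one with the
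higher marginal cost hands part of its share to the other. In an
\emph{open} system, these meetings are interleaved with replacements of
agents, each of which may move the solution of \eqref{eq:problem}.

The main result of Monnoyer de Galland
\emph{et al.}~\cite[Theorem~1]{source} is a linear recursive bound on the
mean squared distance between the estimate and this moving solution, when
all pairs are equally likely to meet. It rests on two facts: an update
contracts the error in expectation, and the solution lies in a ball that
does not depend on which agents are present.

We show that these are two cases of one inequality. The idea is to apply
the same update to two points \emph{without requiring them to be
feasible}. Taking the estimate and the solution gives the contraction.
Taking the solution and the unconstrained minimizer of $f$ gives the ball,
because no update moves either point. The inequality is
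Proposition~\ref{prop:main} below, and the result of \cite{source} is
Theorem~\ref{thm:main}. Our proof invokes no result from the works cited.

\subsection{State of the art}

The proof in \cite{source} goes through four propositions. The contraction
is derived from the kernel and largest eigenvalue of the graph Laplacian,
combined with the strengthened co-coercivity inequality for smooth
strongly convex functions. The ball comes from a separate comparison of
upper and lower quadratic bounds on $f$, under an assumption on the local
minimizers taken from \cite{hendrickxrabbat}. The journal
version~\cite{journal} covers general graphs, weights and dimensions,
using a norm induced by the pseudoinverse of a weighted Laplacian. It too
treats the location of the minimizer and the contraction separately.
Related works study the regret of RCD~\cite{regret} and other algorithms
for open systems~\cite{deplano,doan}.

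The tools we use are familiar. Bounding a random partial update through
the contraction factor of the full update is standard for block-coordinate
methods; see Combettes and Pesquet~\cite[Theorem~3.1]{combettes}. The
average over pairs is the one computed for randomized gossip~\cite{boyd},
and driving two points by the same randomness is the usual coupling of
iterated random functions~\cite{diaconis}. Evaluating a contraction
estimate at two fixed points is the uniqueness argument in Banach's
theorem. The final assembly, by the triangle inequality and an average
over the two types of events, is that of \cite{source}. Our contribution
is the two-point inequality, with its term measuring the difference of
budgets, and the observation that it contains both halves of the analysis.

\section{Problem statement}

We write $\inProd{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner
product and norm, $\one$ for the all-ones vector of $\R^n$, and
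$S_b=\{x\in\R^n:\inProd{\one}{x}=b\}$ for the feasible set. The model is
that of \cite{source}, whose assumption of homogeneous agents is built
into \eqref{eq:problem}.

\subsection{Resource allocation problem}

Fix $0<\alpha\leq\beta$ and let $\kappa=\beta/\alpha$.

\begin{assumption}
\label{ass:slopes}
Every local cost is differentiable, $\alpha$-strongly convex and
$\beta$-smooth. For functions of one variable, this means that
\begin{equation}
    \label{eq:slopes}
    \alpha\leq\frac{f_i'(u)-f_i'(v)}{u-v}\leq\beta
    \qquad\text{for all }u\neq v.
\end{equation}
\end{assumption}

\begin{assumption}
\label{ass:ball}
Every local cost $f_i$ attains its minimum at a point $\mu_i\in[-1,1]$.
\end{assumption}

The normalization $f_i(\mu_i)=0$ imposed in \cite{source} is not needed
here. The vector $\mu=(\mu_1,\ldots,\mu_n)$ minimizes $f$ over $\R^n$ and
is in general not feasible. By strong convexity, \eqref{eq:problem} has a
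unique solution $x^*$. Transferring budget between two agents cannot
improve $x^*$, so for all $i,j$
\begin{equation}
    \label{eq:optimality}
    f_i'(x_i^*)=f_j'(x_j^*),\qquad f_i'(\mu_i)=f_j'(\mu_j)=0.
\end{equation}

\subsection{Random Coordinate Descent algorithm}

The update of a point $x\in\R^n$ by the pair $\{i,j\}$ is
\begin{equation}
\label{eq:update}
\begin{aligned}
    x_i^+&=x_i-\tfrac{1}{2\beta}\prt{f_i'(x_i)-f_j'(x_j)},\\
    x_j^+&=x_j+\tfrac{1}{2\beta}\prt{f_i'(x_i)-f_j'(x_j)},
\end{aligned}
\end{equation}
with $x_\ell^+=x_\ell$ for $\ell\neq i,j$. It preserves
$\inProd{\one}{x}$. By \eqref{eq:optimality}, \emph{both $x^*$ and $\mu$
are fixed by every update}.

\begin{assumption}
\label{ass:complete}
The pair performing an update is drawn uniformly among all $n(n-1)/2$
pairs.
\end{assumption}

\subsection{Function replacement}

Replacing agent $i$ means exchanging $f_i$ for any other cost that
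satisfies Assumptions~\ref{ass:slopes} and \ref{ass:ball}, while the
estimate is left as it is. The process starts from $x^0\in S_b$, and each
iteration is either an update or a replacement, so $x^k\in S_b$ for all
$k$. With $x^{*,k}$ the solution of \eqref{eq:problem} for the costs held
at time $k$, the error to be bounded is
\begin{equation*}
    C^k=\norm{x^k-x^{*,k}}^2.
\end{equation*}

\section{Convergence of RCD in closed system}

We first keep the costs fixed and prove the inequality from which
everything else follows.

\begin{proposition}
\label{prop:main}
Under Assumptions~\ref{ass:slopes} and \ref{ass:complete}, let any two
points $x,y\in\R^n$ be updated by the same random pair, and let $e=x-y$
and $e^+=x^+-y^+$. Then
\begin{equation}
    \label{eq:main}
    \E\brk{\norm{e^+}^2}-\norm{e}^2
    \leq\frac{1}{n-1}
    \prt{\frac{\inProd{\one}{e}^2}{n}-\frac{\norm{e}^2}{\kappa}}.
\end{equation}
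\end{proposition}

\begin{proof}
Define $r\in\R^n$ by
$r_\ell=e_\ell-\frac1\beta\prt{f_\ell'(x_\ell)-f_\ell'(y_\ell)}$.
By \eqref{eq:slopes}, $\abs{r_\ell}\leq(1-1/\kappa)\abs{e_\ell}$, so that
\begin{equation}
    \label{eq:r}
    \norm{r}^2\leq\prt{1-\tfrac1\kappa}^2\norm{e}^2
    \leq\prt{1-\tfrac1\kappa}\norm{e}^2.
\end{equation}
If the pair is $\{i,j\}$, then \eqref{eq:update} gives
\begin{equation*}
    e_i^++e_j^+=e_i+e_j,\qquad e_i^+-e_j^+=r_i-r_j.
\end{equation*}
Since $u^2+v^2=\frac12(u+v)^2+\frac12(u-v)^2$, it follows that
\begin{equation*}
    \norm{e^+}^2-\norm{e}^2=\tfrac12(r_i-r_j)^2-\tfrac12(e_i-e_j)^2.
\end{equation*}
We average over the pairs, using the identity
$\sum_{i<j}(z_i-z_j)^2=n\norm{z}^2-\inProd{\one}{z}^2$ for $z=r$ and
$z=e$. The left-hand side of \eqref{eq:main} thus equals
\begin{equation*}
    \frac{1}{n-1}\prt{\norm{r}^2-\frac{\inProd{\one}{r}^2}{n}
    -\norm{e}^2+\frac{\inProd{\one}{e}^2}{n}}.
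\end{equation*}
Dropping the second term and using \eqref{eq:r} gives \eqref{eq:main}.
\end{proof}

For $x\in S_b$ and $y=x^*$ we have $\inProd{\one}{e}=0$ and $y^+=x^*$, so
\eqref{eq:main} reads
\begin{equation}
    \label{eq:closed}
    \E\brk{\norm{x^+-x^*}^2}
    \leq\prt{1-\tfrac{1}{(n-1)\kappa}}\norm{x-x^*}^2.
\end{equation}

\section{Convergence of RCD in open system}

We now let updates and replacements alternate at random.

\begin{assumption}
\label{ass:indep}
The event at each iteration, including the agents it involves, is
independent of the earlier events and of the current estimate and costs.
It is an update with probability $p_U$ and a replacement with probability
$1-p_U$.
\end{assumption}

\subsection{Impact of replacements on the error}

A second choice of points in Proposition~\ref{prop:main} controls the
replacements.

\begin{proposition}
\label{prop:replacement}
Let $R=\sqrt{n\kappa}\,\big(1+\frac{1}{\sqrt\kappa}+\frac{\abs{b}}{n}\big)$.
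For all costs satisfying Assumptions~\ref{ass:slopes} and \ref{ass:ball},
we have $\norm{x^*}\leq R$. Consequently, at every replacement,
\begin{equation}
    \label{eq:replacement}
    C^{k+1}\leq2C^k+8R^2.
\end{equation}
\end{proposition}

\begin{proof}
Take $x=x^*$ and $y=\mu$ in \eqref{eq:main}. Neither point moves, so the
left-hand side is zero, and
\begin{equation}
    \label{eq:location}
    \norm{x^*-\mu}^2\leq\frac{\kappa}{n}\prt{b-\inProd{\one}{\mu}}^2
    \leq\frac{\kappa}{n}\prt{\abs{b}+n}^2.
\end{equation}
As $\norm{\mu}\leq\sqrt n$, this gives $\norm{x^*}\leq R$. A replacement
therefore moves the solution by at most $2R$. It does not move the
estimate, so $C^{k+1}\leq(\sqrt{C^k}+2R)^2\leq2C^k+8R^2$.
\end{proof}

\subsection{Convergence rate}

The following is \cite[Theorem~1]{source}.

\begin{theorem}
\label{thm:main}
If Assumptions~\ref{ass:slopes} to \ref{ass:indep} hold, then for every
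$k\geq0$
\begin{equation}
    \label{eq:theorem}
    \E\brk{C^{k+1}}
    \leq\prt{2-p_U\prt{1+\tfrac{1}{(n-1)\kappa}}}\E\brk{C^k}+\Gamma,
\end{equation}
where
\begin{equation*}
    \Gamma=8(1-p_U)
    \prt{1+\tfrac{1}{\sqrt\kappa}+\tfrac{\abs{b}}{n}}^2n\kappa.
\end{equation*}
\end{theorem}

\begin{proof}
Condition on the estimate and the costs at time $k$. By
Assumption~\ref{ass:indep}, this does not change the law of the next
event. By \eqref{eq:closed} and \eqref{eq:replacement}, the conditional
expectation of $C^{k+1}$ is then at most
\begin{equation*}
    p_U\prt{1-\tfrac{1}{(n-1)\kappa}}C^k+(1-p_U)\prt{2C^k+8R^2}.
\end{equation*}
Taking expectations gives \eqref{eq:theorem}, since $\Gamma=8(1-p_U)R^2$.
\end{proof}

\subsection{Tightness analysis}

The proof of Theorem~\ref{thm:main} is now complete. We add that the same
computation gives sharp forms of \eqref{eq:closed} and
\eqref{eq:location}. Replace $1/\beta$ by a step-size $h>0$ in
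\eqref{eq:update} and in the definition of $r$. Then \eqref{eq:slopes}
gives $\norm{r}\leq q_h\norm{e}$ with
\begin{equation*}
    q_h=\max\{\abs{1-h\alpha},\abs{1-h\beta}\},
\end{equation*}
and the rest of the proof of Proposition~\ref{prop:main} is unchanged.
Hence \eqref{eq:main} holds with $1-q_h^2$ in place of $1/\kappa$.

\paragraph{Contraction rate}
For $h\leq1/\beta$ we have $1-q_h^2=h\alpha(2-h\alpha)\geq h\alpha$, which
recovers the rate $1-h\alpha/(n-1)$ of \cite[Proposition~1]{source}. For
$h=1/\beta$ and $x\in S_b$, we obtain
\begin{equation}
    \label{eq:sharprate}
    \E\brk{\norm{x^+-x^*}^2}
    \leq\prt{1-\tfrac{2\kappa-1}{(n-1)\kappa^2}}\norm{x-x^*}^2.
\end{equation}
This is an equality when $f_i(u)=\frac\alpha2u^2$ for all $i$, because then
$r=(1-1/\kappa)e$ and $\inProd{\one}{r}=0$.

\paragraph{Location of the minimizer}
The points $x^*$ and $\mu$ are fixed for every step-size. To compare them
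we may thus take $h=2/(\alpha+\beta)$, whichever step-size the algorithm
uses. Then $q_h=\frac{\kappa-1}{\kappa+1}$, and
\begin{equation}
    \label{eq:sharplocation}
    \norm{x^*-\mu}^2\leq\frac{(\kappa+1)^2}{4\kappa}\cdot
    \frac{\prt{b-\inProd{\one}{\mu}}^2}{n}.
\end{equation}
The constant is the one in Kantorovich's inequality. It is attained
whenever $m=n/(\kappa+1)$ is an integer. Indeed, give $m$ agents the cost
$\frac\alpha2u^2$ and the other $\kappa m$ agents the cost
$\frac\beta2u^2$. Their optimal shares are $\kappa t$ and $t$ respectively,
with $t=b/(2\kappa m)$, and both sides of \eqref{eq:sharplocation} equal
$\kappa nt^2$.

Using \eqref{eq:sharprate} and \eqref{eq:sharplocation} in place of
\eqref{eq:closed} and \eqref{eq:location} strengthens
Theorem~\ref{thm:main} to
\begin{align*}
    \E\brk{C^{k+1}}\leq{}&
    \prt{2-p_U\prt{1+\tfrac{2\kappa-1}{(n-1)\kappa^2}}}\E\brk{C^k}\\
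    &+8(1-p_U)\,n
    \prt{1+\tfrac{\kappa+1}{2\sqrt\kappa}\prt{1+\tfrac{\abs{b}}{n}}}^2.
\end{align*}
We do not claim that this recursion is itself tight. Like
\eqref{eq:theorem}, it remains valid if all the costs change at once.
Bounds that exploit the change of a single cost, and whose additive term
does not grow with $n$, are treated in \cite{source} for quadratic costs
and in \cite{journal} in general. We do not revisit them here.

\section{Conclusion}

On the complete graph, the expected effect of an RCD update on the squared
distance between two points is controlled by that distance and by the
difference of their budgets. Applied to $(x^k,x^{*,k})$ and to
$(x^*,\mu)$, this one estimate proves the convergence theorem of
\cite{source}. The topology enters only through the average over pairs. It
is natural to ask whether a two-point inequality in a weighted norm would
shorten the analysis of general graphs in \cite{journal} in the same way.

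\begin{thebibliography}{10}

\bibitem{necoara}
I.~Necoara, ``Random coordinate descent algorithms for multi-agent convex
optimization over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58,
no.~8, pp.~2001--2012, 2013.

\bibitem{source}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, P.~Frasca, and
E.~Panteley, ``Random coordinate descent algorithm for open multi-agent
systems with complete topology and homogeneous agents,'' in \emph{Proc.
60th IEEE Conf. Decision and Control}, 2021, arXiv:2109.14510.

\bibitem{hendrickxrabbat}
J.~M. Hendrickx and M.~G. Rabbat, ``Stability of decentralized gradient
descent in open multi-agent systems,'' in \emph{Proc. 59th IEEE Conf.
Decision and Control}, 2020, arXiv:2009.05445.

\bibitem{journal}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, E.~Panteley, and
P.~Frasca, ``Random coordinate descent for resource allocation in open
multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~11,
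pp.~7600--7613, 2024, arXiv:2205.10259.

\bibitem{regret}
R.~Vizuete, C.~Monnoyer de Galland, J.~M. Hendrickx, P.~Frasca, and
E.~Panteley, ``Resource allocation in open multi-agent systems: an online
optimization analysis,'' in \emph{Proc. 61st IEEE Conf. Decision and
Control}, 2022, arXiv:2207.09316.

\bibitem{deplano}
D.~Deplano, N.~Bastianello, M.~Franceschelli, and K.~H. Johansson,
``Optimization and learning in open multi-agent systems,''
arXiv:2501.16847, 2025.

\bibitem{doan}
T.~T. Doan, ``Distributed time-varying resource allocation in open
networks,'' arXiv:2611.31560, 2026.

\bibitem{combettes}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping II:
mean-square and linear convergence,'' \emph{Math. Program.}, vol.~174,
pp.~433--451, 2019, arXiv:1704.08083.

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip
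algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6,
pp.~2508--2530, 2006.

\bibitem{diaconis}
P.~Diaconis and D.~Freedman, ``Iterated random functions,'' \emph{SIAM
Review}, vol.~41, no.~1, pp.~45--76, 1999.

\end{thebibliography}

\end{document}
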